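# SHARP SAMPLE THRESHOLDS FOR HIGHER ORDER LINEARIZATIONS OF THE NOISELESS CONSTANT MODULUS EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The analytical constant modulus algorithm separates $d$ sources by linearizing the constant modulus equations, and needs about $d^2$ samples. We determine how far higher order linearizations reduce this number, for noiseless mixtures of sources with generic phases. Each fixed order has a sharp threshold at $(1+o(1))d^2/\lambda$ samples, where $\lambda$ is the largest zero of a Laguerre polynomial. Hence, for every fixed $\varepsilon>0$ and large $d$, $\varepsilon d^2$ samples suffice for polynomial time separation in exact arithmetic. For every sample size $N$ between $2d$ and $d^2$, the least total degree that separates the sources is $\Theta(d^2/N)$. The lower bounds hold for every data set, but concern these linearizations only.

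## 1. INTRODUCTION

The constant modulus (CM) criterion of Godard [7] and of Treichler and Agee [19] is a standard tool for blind equalization and beamforming. Most of its theory assumes infinitely many samples. Leshem and van der Veen [15] bounded the number of samples needed for the finite sample CM cost to have a local minimum near a minimum of the mean cost. They also pointed to two global issues in the noiseless case: uniqueness of the solution, and algorithms that find it from a short record.

The best known such algorithm is the analytical constant modulus algorithm (ACMA) of van der Veen and Paulraj [20]. It treats the products $w_i\bar w_j$ of the beamformer weights as new unknowns and solves a linear system. Leshem, Petrochilos and van der Veen [14] proved that this linearization identifies $d$ sources with continuously distributed phases from $d(d-1)+1$ samples. A count of equations and unknowns suggests that about $2d$ samples already determine the sources. A similar gap between $d$ and $d^2$ appears in independent component analysis [1].

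A natural way into this gap is to multiply the equations by monomials before linearizing. This is Macaulay's construction. It has been used for tensor decomposition [3], [18] and for certifying that a subspace contains no rank one matrix [13]. For random systems of $N$ quadratic equations without a solution, Hsieh and Kothari [12] showed that degree $O(d^2/N)$ suffices for a refutation.

The exact behavior of Macaulay matrices is usually predicted from Fröberg's conjecture [5], or from the related assumption of semi-regularity [2]. It is proved only in special cases, such as the first nontrivial degree [11]. The difficulty is that the rows become dependent, so counting them no longer gives the rank. The CM equations are moreover far from generic. Each sample gives a form of rank one, and the equations have $d$ common solutions.

In this paper we find the sample complexity of these linearizations for noiseless mixtures, without assuming any conjecture.

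- For generic phases, each fixed order has a sharp threshold, given by a zero of a Laguerre polynomial.
- For generic phases, the order $(k,1)$ works from $1+d+(d-1)\lceil d/k\rceil$ samples. This count runs from about $d^2$ down to $2d$, and it is exact when $k\ge3$ divides $d$.
- For large $d$ and $N\ge d$, no order of total degree below $cd^2/N$ works on any data set.
- For i.i.d. QPSK and similar symbols, the same tradeoff holds up to logarithmic factors.

The proofs also confirm the bilinear form of Fröberg's prediction in two ranges, described in Section 7. One ingredient, Lemma 3.2, is a version of the theorem of He, Li, Sun and Zhang [10] that Shearer's bound is tight for the quantum local lemma, as conjectured in [17].

## 2. MAIN THEOREMS

We are given noiseless samples
$$x_t=As_t,\qquad t=1,\dots,N,$$
where $d\ge2$, the unknown matrix $A\in\mathbb C^{d\times d}$ is invertible, and all entries of $s_t$ have modulus one. If there are more sensors than sources, we first project onto the signal subspace. The finite sample CM cost
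$$J_N(w)=\frac1N\sum_{t=1}^N\big(|w^Tx_t|^2-1\big)^2$$
vanishes at the zero forcing beamformers $w_j=A^{-T}e_j$.

A statement holds for *generic sources* if it holds for all $dN$ phases outside a set of Lebesgue measure zero. It then holds with probability one whenever the phases have a joint density. Independence is not required.

Replace $\bar w$ by an independent vector $v$. Every zero of $J_N$ solves the bilinear equations
$$p_t(w,v)=(w^Tx_t)(v^T\bar x_t)-(w^Tx_N)(v^T\bar x_N)=0,\qquad t<N. \tag{1}$$
Let $R_{a,b}$ be the space of forms of degree $a$ in $w$ and degree $b$ in $v$. For $a,b\ge1$, the *linearization of order $(a,b)$* computes the space $\mathcal K_{a,b}$ of linear functionals on $R_{a,b}$ that vanish on $\sum_tp_tR_{a-1,b-1}$. This is the null space of a matrix with at most $d^{a+b}$ columns. ACMA is the order $(1,1)$.

For the analysis we use the coordinates $g=A^Tw$ and $h=\bar A^Tv$, in which $A$ disappears. The monomials $g_j^ah_j^b$ are called *pure*. Every $p_t$ vanishes at the points $(g,h)=(e_j,e_j)$. Evaluation at these points gives $d$ independent elements of $\mathcal K_{a,b}$. We say that the order $(a,b)$ *separates* if
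$$\dim\mathcal K_{a,b}=d .$$

In that case the beamformers are easy to compute. For $\phi\in\mathcal K_{a,b}$, apply $\phi$ entrywise to form
$$Y(\phi)=\phi\big(wv^T(w^Tx_N)^{a-1}(v^T\bar x_N)^{b-1}\big).$$
Since $|w_j^Tx_N|=1$, the map $Y$ sends $\mathcal K_{a,b}$ onto the span of the matrices $w_jw_j^*$. For two generic elements $\phi,\phi'$, the matrix $Y(\phi)Y(\phi')^{-1}$ has distinct eigenvalues, and its eigenvectors are the $w_j$. The cost is polynomial in $N$ and $d^{a+b}$, plus one $d\times d$ eigendecomposition.

Moreover, $\mathcal K_{a,b}$ then annihilates $g_i^ah_j^b$ for $i\ne j$. So the $w_j$ are, up to phase, the only global minima of $J_N$.

Define
$$m_{a,b}(\alpha)=\sum_{j\ge0}(-\alpha)^j\,j!\binom aj\binom bj,$$
and let $\alpha_{a,b}$ be its smallest positive zero, with $\alpha_{a,b}=\infty$ if $ab=0$. For $a\ge b$ we have $m_{a,b}(\alpha)=b!(-\alpha)^bL_b^{(a-b)}(1/\alpha)$. Thus $1/\alpha_{a,b}$ is the largest zero of a Laguerre polynomial.

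**Theorem 2.1.** *Fix $a,b\ge1$ and $\alpha>0$. Let $d\to\infty$ with $N/d^2\to\alpha$.*

*(i) If $\alpha>\alpha_{a,b}$, then for all large $d$ the order $(a,b)$ separates generic sources.*

*(ii) If $\alpha<\alpha_{a,b}$, then, uniformly over all sources,*
$$\dim\mathcal K_{a,b}\ \ge\ \big(m_{a,b}(\alpha)-o(1)\big)\frac{d^{a+b}}{a!\,b!}.$$
*For generic sources this is an asymptotic equality.*

The first thresholds are as follows.

| $(a,b)$ | (1,1) | (2,1) | (3,1) | (2,2) | (3,2) | (3,3) | (4,4) |
|---|---|---|---|---|---|---|---|
| $\alpha_{a,b}$ | 1 | 0.5 | 0.333 | 0.293 | 0.211 | 0.159 | 0.106 |

In general $\alpha_{k,1}=1/k$, and the classical asymptotics of Laguerre zeros give $\alpha_{k,k}\sim1/(4k)$. The next three theorems allow the order to grow with $d$.

**Theorem 2.2.** *Let $1\le k\le d$. The order $(k,1)$ separates generic sources if*
$$N\ \ge\ 1+d+(d-1)\lceil d/k\rceil. \tag{2}$$
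*If $k\ge3$ divides $d$ and (2) fails, this order does not separate for any sources.*

**Theorem 2.3.** *There are absolute constants $c,d_0>0$ with the following property. If $N\ge d\ge d_0$ and $a,b\ge1$ satisfy $a+b\le cd^2/N$, then for all sources*
$$\dim\mathcal K_{a,b}\ \ge\ \frac{(d/2)^{a+b}}{a!\,b!}\ >\ d .$$

For $2d\le N\le d^2$, put $\nu=\lfloor(N-1-d)/(d-1)\rfloor\ge1$. Then $N\le3\nu d$, so $k=\lceil d/\nu\rceil$ satisfies (2) and is at most $3d^2/N+1$. Hence, for large $d$, the least total degree that separates generic sources lies between $cd^2/N$ and $3d^2/N+2$.

Finite alphabets are not generic, so we treat them separately.

**Theorem 2.4.** *Suppose that the symbols are i.i.d., with a distribution on the unit circle that is invariant under multiplication by $\mathrm i$, as for QPSK or 8-PSK. There is an absolute constant $C$ such that, for $1\le k\le d$ and*
$$N\ge C\,\frac{d^2}{k}\,\log d\,\log(2k),$$
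*the order $(k,k)$ separates with probability at least $1-2/d$.*

We use two standard facts throughout. A lower bound on the rank of a matrix is a Zariski open condition on its entries. Finitely many nonempty Zariski open subsets of an affine space have a common point.

## 3. THE THRESHOLD FOR A FIXED ORDER

The proof of Theorem 2.1 has four steps. We first replace the CM equations by simpler limiting forms. We then solve a multilinear version of the problem and transfer the solution to polynomials. Finally we deduce the lower bound from the resulting upper bounds.

### 3.1. Split forms

Call a bilinear form $(\xi^Tg)(\eta^Th)$ *split* if $\xi$ and $\eta$ have disjoint supports.

**Lemma 3.1.** *Suppose that at most $N-1$ split forms generate an ideal of codimension $\nu$ in $R_{a,b}$. Then $\dim\mathcal K_{a,b}\le\nu$ for generic sources.*

*Proof.* Write $\bar s_t$ as the entrywise inverse $s_t^{-1}$, and allow arbitrary nonzero complex entries. The minors of the linearization are then Laurent polynomials. A nonzero Laurent polynomial is nonzero almost everywhere on the torus. So it suffices to find one complex data set with codimension at most $\nu$.

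Take $s_N=(1,\dots,1)^T$. For the $t$th split form, let $s_{t,i}$ equal $\xi_i/\epsilon$ on the support of $\xi$, $\epsilon/\eta_i$ on the support of $\eta$, and $1$ elsewhere. As $\epsilon\to0$ we have $\epsilon s_t\to\xi$ and $\epsilon s_t^{-1}\to\eta$. Hence $\epsilon^2p_t$ tends to the split form. For small $\epsilon\neq0$ the rank is at least the rank in the limit. ∎

### 3.2. The multilinear problem

For a graph $G$, let $m(G)$ be the sum of $(-\alpha)^{|M|}$ over its matchings $M$. Sorting the matchings by the partner of a vertex $u$ gives the familiar recursion
$$m(G)=m(G-u)-\alpha\sum_{u'\sim u}m(G-u-u'). \tag{3}$$
For the complete bipartite graph, $m(K_{a,b})=m_{a,b}(\alpha)$. For $a,b\ge1$,
$$m_{a,b}=m_{a-1,b}-b\alpha\,m_{a-1,b-1},\qquad m_{a,b}'=-ab\,m_{a-1,b-1}. \tag{4}$$
It follows by induction on $a+b$ that
$$\alpha_{a,b}<\min(\alpha_{a-1,b},\alpha_{a,b-1}). \tag{5}$$
Indeed, $\alpha_{1,b}=1/b$ is finite. For $a\ge2$, at $\alpha=\alpha_{a-1,b}$ the induction hypothesis gives $m_{a-1,b-1}>0$, and so $m_{a,b}<0$. The other inequality is symmetric.

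Attach a space $V_u=\mathbb C^r$ to each vertex of $G$. To each edge $uu'$ attach $\alpha r^2$ tensors of rank at most one in $V_u\otimes V_{u'}$. Let $T(G)$ be the quotient of $\bigotimes_uV_u$ by all products of an edge tensor with a tensor in the remaining factors.

The next lemma adapts the induction of [10]. We give the proof because we need the edge tensors to have rank one.

**Lemma 3.2.** *Let $\alpha>0$ be rational, and suppose that $m(G')>0$ for every proper induced subgraph $G'$ of $G$. There is an $r$ such that, for generic rank one edge tensors,*
$$\dim T(G)\le\max(m(G),0)\,r^{|G|}.$$

*Proof.* For an induced subgraph $G'$, possibly $G$ itself, and a vertex $u$ of $G'$, put
$$\beta(G',u)=\frac{\max(m(G'),0)}{m(G'-u)}\in[0,1].$$
By (3),
$$\beta(G',u)+\sum_{u'\sim u}\theta_{u'}\ge1,\qquad\text{where }\ \theta_{u'}=\frac{\alpha}{\beta(G'-u,u')}. \tag{6}$$
Let $r$ be a common denominator of $\alpha$ and of all these numbers $\beta$ and $\theta$.

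Say that a subspace $U\subset V_u$ *generates* $T(G')$ if the image of $U\otimes\bigotimes_{u'\ne u}V_{u'}$ is all of $T(G')$. We claim that, for generic edge tensors, some subspace of dimension $\beta(G',u)r$ generates $T(G')$. For a fixed $U$ this is an open condition, so one example suffices. We use induction on $|G'|$. If $u$ is isolated, then $\beta=1$ and there is nothing to prove.

Otherwise choose generic tensors on the edges of $G'-u$. By induction, every neighbor $u'$ of $u$ has a subspace $U_{u'}\subset V_{u'}$ of dimension $\beta(G'-u,u')r$ that generates $T(G'-u)$. By (6) we can write
$$V_u=U+\sum_{u'\sim u}E_{u'},\qquad\dim U=\beta(G',u)r,\quad\dim E_{u'}\le\theta_{u'}r.$$
On the edge $uu'$ place a product basis of $E_{u'}\otimes U_{u'}$. It has at most $\alpha r^2$ elements, and we pad it with zeros.

The space $T(G')$ is a quotient of $V_u\otimes T(G'-u)$. The new tensors annihilate each $E_{u'}\otimes T(G'-u)$, because $U_{u'}$ generates $T(G'-u)$. Hence $U$ generates $T(G')$, which proves the claim.

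The claim gives $\dim T(G')\le\beta(G',u)\,r\dim T(G'-u)$. Removing the vertices one at a time proves the lemma. ∎

### 3.3. From tensors to polynomials

Let $0<\alpha'<\min(\alpha_{a-1,b},\alpha_{a,b-1})$ be rational. By (5), Lemma 3.2 applies to $K_{a,b}$ with this parameter. It gives an integer $r$ that does not depend on $d$.

Divide $\{1,\dots,d\}$ into groups of size $r$, leaving fewer than $r$ indices over. For each ordered pair of distinct groups, take $\alpha'r^2$ generic rank one forms in the $g$ variables of the first group and the $h$ variables of the second. These forms are split, and there are at most $\alpha'd^2$ of them.

Call a monomial *spread* if its $a+b$ factors lie in $a+b$ distinct groups. Fix the $a$ groups of the $g$ factors and the $b$ groups of the $h$ factors. The corresponding spread monomials span a tensor product to which Lemma 3.2 applies. Only $O(d^{a+b-1})$ monomials are not spread. Our forms therefore generate an ideal whose codimension in $R_{a,b}$ is at most
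$$\max(m_{a,b}(\alpha'),0)\,\frac{d^{a+b}}{a!\,b!}+O(d^{a+b-1}). \tag{7}$$
This bound is also true, trivially, when $ab=0$.

*Proof of Theorem 2.1(i).* Take $\alpha'<\alpha$ slightly above $\alpha_{a,b}$. By (4) and (5), $m_{a,b}(\alpha')<0$. So every spread monomial lies in the ideal.

We remove the other non-pure monomials with only $O(d)$ more forms. The device is the usual reduction of monomials by linear forms in face rings. Put $L=(a+b+1)r$, and add the split forms
$$h_j\sum_{i\ne j}i^{\,l}g_i,\qquad g_j\sum_{i\ne j}i^{\,l}h_i\qquad(1\le j\le d,\ 0\le l<L).$$

Consider a monomial that contains $g_i$ and $h_j$ with $i\ne j$. Let $F$ consist of the leftover indices and all the groups that the monomial meets, so that $|F|\le L$. Choose a polynomial $P$ of degree less than $L$ that equals $1$ at $i$ and $0$ on the rest of $F$. Modulo the ideal,
$$g_ih_j\equiv-\sum_{i'\notin F}P(i')\,g_{i'}h_j .$$
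Thus $h_j$ lets us move the factor $g_i$ to an unused group. In the same way, $g_i$ lets us move $h_j$.

Every non-pure monomial contains such a pair. First move $g_i$, which is then alone in its group. Use it to move each $h$ factor in turn. Then use one $h$ factor to move the remaining $g$ factors. The result is a linear combination of spread monomials.

Hence every non-pure monomial lies in the ideal, and the codimension is at most $d$. We have used at most $\alpha'd^2+2Ld\le N-1$ forms for large $d$, so Lemma 3.1 applies. ∎

### 3.4. The lower bound

Let $H_n(a,b)$ be the least codimension in $R_{a,b}$ of an ideal generated by $n$ arbitrary bilinear forms. It is nonincreasing in $n$, and for every data set
$$\dim\mathcal K_{a,b}\ge H_N(a,b). \tag{8}$$
The initial segments of one generic sequence of forms attain these minima simultaneously. The multiples of a new form, modulo the earlier ideal, are the image of the earlier quotient in degree $(a-1,b-1)$. Therefore
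$$H_{n+1}(a,b)\ \ge\ H_n(a,b)-H_n(a-1,b-1). \tag{9}$$

*Proof of Theorem 2.1(ii).* Sum (9) over $n<N$. To bound the subtracted terms, apply (7) in degree $(a-1,b-1)$ on a fixed rational grid in $(0,\alpha)$, and use monotonicity between grid points. Let $d\to\infty$, and then refine the grid. We obtain
$$\liminf_{d\to\infty}\frac{a!\,b!}{d^{a+b}}H_N(a,b)\ \ge\ 1-ab\int_0^\alpha m_{a-1,b-1}(y)\,dy=m_{a,b}(\alpha),$$
where the last step uses (4). With (8), this is the lower bound. For generic sources the matching upper bound follows from (7) and Lemma 3.1, as $\alpha'\uparrow\alpha$. ∎

## 4. AN EXACT COUNT FOR THE ORDER $(k,1)$

We now prove Theorem 2.2. Partition $\{1,\dots,d\}$ into $\lceil d/k\rceil$ blocks of size at most $k$.

Let $Z$ be a generic $d\times d$ matrix with zero diagonal. Every square submatrix of $Z$, other than a single diagonal entry, is invertible, because its rows can be matched to its columns while avoiding the diagonal. So if $|J|\ge|I|\ge1$, the submatrix $Z_{J,I}$ has full column rank unless $I=J$ is a singleton.

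For each block $B$, take the $|B|+d-1$ split forms
$$h_j\,(Zg)_j\quad(j\in B),\qquad\qquad g_i\sum_{j\in B}Z_{ij}h_j\quad(2\le i\le d). \tag{10}$$
Their total number is $d+(d-1)\lceil d/k\rceil$. By Lemma 3.1, it suffices to show that (10) generates every non-pure monomial of degree $(k,1)$ whose $h$ factor lies in $B$. Write $\ell=|B|$. Systems of this size are the boundary format systems of [6, Ch. 14].

**The common zeros.** Let $(g,h_B)\in\mathbb P^{d-1}\times\mathbb P^{\ell-1}$ be a zero of (10), with supports $I$ and $J$. Then
$$Z_{J,I}\,g_I=0,\qquad Z_{I\setminus\{1\},J}\,h_J=0.$$
If $|J|\ge|I|$, the first equation forces $I=J=\{j\}$. If $|J|<|I|$, the second forces $J=\{j\}$ and $I=\{1,j\}$ with $j\ne1$. The first equation then reads $Z_{j1}g_1=0$, which is impossible. So the zeros are exactly the points $(e_j,e_j)$ with $j\in B$.

These zeros are simple. In the chart $g_j=h_j=1$, the linear parts of (10) include nonzero multiples of $h_i$ for $i\in B\setminus\{j\}$, and of $g_i$ for $i\ne1,j$. If $j\ne1$, they also include $(Zg)_j$, which involves $g_1$. They therefore span the cotangent space. Hence (10) generates the ideal sheaf $\mathcal I$ of these $\ell$ points.

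**The degree.** We use a standard argument for complexes that are exact off a finite set; compare [8]. The Koszul complex of (10), twisted by $\mathcal O(k,1)$, has terms $K_p$ that are sums of copies of $\mathcal O(k-p,1-p)$. We claim that
$$H^{p-1}(K_p)=0\qquad(p\ge2). \tag{11}$$

For $p\ge2$, the factor $\mathcal O(1-p)$ on $\mathbb P^{\ell-1}$ has cohomology only if $p\ge\ell+1$, and then only in degree $\ell-1$. The factor $\mathcal O(k-p)$ on $\mathbb P^{d-1}$ can have cohomology in degree $0$, or in degree $d-1$ if $p\ge k+d$. Since $k\ge\ell$, the total degree is at most $p-2$ in both cases. The Künneth formula gives (11).

Let $\mathcal B_p\subset\mathcal Z_p\subset K_p$ be the sheaves of boundaries and cycles. Their quotient is supported on the finite zero set. So $H^p(\mathcal B_p)$ maps onto $H^p(\mathcal Z_p)$ for $p\ge1$. By (11) and the exact sequence
$$0\to\mathcal Z_{p+1}\to K_{p+1}\to\mathcal B_p\to0,$$
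the space $H^p(\mathcal B_p)$ embeds in $H^{p+1}(\mathcal Z_{p+1})$. Descending induction gives $H^1(\mathcal Z_1)=0$.

Therefore $H^0(K_1)$ maps onto $H^0(\mathcal I(k,1))$. In other words, every form of degree $(k,1)$ in $(g,h_B)$ that vanishes at the $\ell$ points lies in the ideal of (10). This includes the non-pure monomials, so (2) is sufficient.

**Necessity.** Comparing the numbers of rows and columns shows that separation requires
$$N-1\ \ge\ d+\frac{d(d-1)}k-d\Big/\binom{d+k-2}{k-1}.$$
For $k\ge3$ the subtracted term is less than one. If $k$ divides $d$, the other terms are integers, and (2) follows. ∎

## 5. THE LOWER BOUND FOR GROWING ORDER

A count of rows gives only $ab\gtrsim d^2/N$, which would allow total degree $d/\sqrt N$. To prove Theorem 2.3, we determine all dependencies among the rows for Gaussian bilinear forms. By (8), the resulting bound applies to every data set.

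We use the following estimate of Haagerup and Thorbjørnsen [9, Theorem 7.1]. Let $B_1,B_2,\dots$ be finitely many rectangular matrices with
$$\sum_iB_i^*B_i=\kappa I,\qquad\sum_iB_iB_i^*=I,\qquad\kappa\ge1.$$
Let $Y_i$ be independent $d\times d$ matrices with i.i.d. circular complex Gaussian entries of variance $1/d$, and put $S=\sum_iB_i\otimes Y_i$. Then, for $0\le\tau\le d/(2\kappa)$,
$$E\,e^{-\tau S^*S}\ \preceq\ \exp\Big(-(\sqrt\kappa-1)^2\tau+(\kappa+1)^2\tau^2/d\Big)\,I. \tag{12}$$

Let $n$ be a multiple of $d$ with $N\le n\le2N$. The hypotheses give $a,b\le cd$ and $n\le cd^2$. Take
$$q_t=\sum_{i,j}Q_{tij}\,g_ih_j,\qquad t=1,\dots,n,$$
with i.i.d. standard complex Gaussian coefficients. Almost surely these forms attain all the minima $H_{n'}(a',b')$ for $n'\le n$.

**An identity.** Make the monomials orthogonal, with $\|g^\mu h^\nu\|^2=\mu!\,\nu!$. The adjoint of multiplication by a variable is then differentiation. For $f=(f_1,\dots,f_n)$ with $f_t\in R_{a'-1,b'-1}$, define
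$$(\mathcal Gf)_j=\sum_{t,i}Q_{tij}g_if_t,\qquad(\mathcal Hf)_i=\sum_{t,j}Q_{tij}h_jf_t,\qquad(\mathcal Qf)_{ij}=\sum_tQ_{tij}f_t.$$
The operators $X=\partial_{g_i}g_{i'}$ and $X'=\partial_{h_j}h_{j'}$ satisfy
$$XX'=X\delta_{jj'}+\delta_{ii'}X'-\delta_{ii'}\delta_{jj'}+g_{i'}h_{j'}\partial_{g_i}\partial_{h_j}.$$
Summing against $\bar Q_{sij}Q_{ti'j'}$ gives an identity of Bochner type:
$$\Big\|\sum_tq_tf_t\Big\|^2=\|\mathcal Gf\|^2+\|\mathcal Hf\|^2-\|\mathcal Qf\|^2+\sum_{s,t}\langle q_t^*f_s,\,q_s^*f_t\rangle. \tag{13}$$

**The first three terms.** The operator $\mathcal Q$ is a $d^2\times n$ Gaussian matrix tensored with an identity. For small $c$ we therefore have $\|\mathcal Q\|^2\le1.2\,d^2$ with probability tending to one.

The operator $\mathcal G$ acts trivially on the $h$ variables, so we may ignore them. Divide the indices $t$ into $n/d$ blocks of size $d$. For each $i$ and each block $l$, the coefficients $Q_{tij}$ form a $d\times d$ Gaussian matrix. Thus $\mathcal G=\sqrt{na'}\,S$, where $S$ has the coefficient operators
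$$B_{i,l}=\sqrt{\frac d{na'}}\ e_l^T\otimes g_i:\ \mathbb C^{n/d}\otimes\mathbb C[g]_{a'-1}\to\mathbb C[g]_{a'}.$$
Euler's identity shows that they satisfy the hypotheses of (12), with
$$\kappa=\frac{d(d+a'-1)}{na'}\ge\frac1{2c}.$$

Take $c\le1/800$ and $\tau=d/(10\kappa)$. Taking traces in (12) and applying Markov's inequality gives
$$P\big(\lambda_{\min}(S^*S)\le0.7\kappa\big)\le n\binom{d+a'-2}{a'-1}e^{-d/110}.$$
Since $a'\le cd$, the prefactor is at most $e^{d/200}$ when $c$ is small and $d$ is large. The same argument applies to $\mathcal H$.

We may therefore fix the forms so that $\|\mathcal Gf\|^2$ and $\|\mathcal Hf\|^2$ are both at least $0.7\,d^2\|f\|^2$, for all $1\le a'\le a$ and $1\le b'\le b$. The first three terms of (13) then total at least $0.2\,d^2\|f\|^2$.

**All dependencies are trivial.** Let $n'\le n$ and $\sum_{t\le n'}q_tf_t=0$. The *trivial* relations are spanned by those with $f_s=q_tu$, $f_t=-q_su$ and all other entries zero, where $s,t\le n'$. If $f$ is orthogonal to them, then $q_t^*f_s=q_s^*f_t$ for $s,t\le n'$. The last sum in (13) is then nonnegative, and so $f=0$.

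Thus every relation is trivial. In particular, if $q_{n'}u$ lies in the ideal of the earlier forms, so does $u$. Hence (9) is an equality throughout our range. It follows that $H_n(a,b)$ equals the coefficient $F(a,b)$ of $y^az^b$ in
$$\frac{(1-yz)^n}{(1-y)^d(1-z)^d}. \tag{14}$$

**The size of the coefficient.** Logarithmic differentiation of (14) gives
$$aF(a,b)=d\sum_{j\ge1}F(a-j,b)-n\sum_{j\ge1}F(a-j,b-j),$$
where terms with a negative argument are zero. We prove by induction on $a+b$ that $F(a,b)\ge\frac d{2a}F(a-1,b)>0$ for $a\ge1$, together with the symmetric inequality in $b$.

The induction hypothesis and $2b\le d$ give $F(a-j,b-j)\le(2b/d)F(a-j,b)$. Since $nb\le d^2/4$,
$$aF(a,b)\ge\Big(d-\frac{2nb}d\Big)\sum_{j\ge1}F(a-j,b)\ge\frac d2F(a-1,b).$$
This completes the induction. Therefore $H_N(a,b)\ge F(a,b)\ge(d/2)^{a+b}/(a!\,b!)\ge d^2/4$. Theorem 2.3 follows from (8). ∎

## 6. PSK SOURCES

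We prove Theorem 2.4 by adding the samples in disjoint pairs. Put $q(s)=(g^Ts)(h^T\bar s)$. Each pair $s,s'$ contributes the form $p=q(s)-q(s')$, which lies in the span of (1).

Use the inner product of Section 5. Let $\mathcal L\subset R_{k,k}$ be the orthogonal complement of the pure monomials and of the ideal generated so far. Let $\Pi$ be the projection onto $\mathcal L$. We must reach $\mathcal L=0$. A new form $p$ lowers $\dim\mathcal L$ by the rank $\rho(p)$ of the map $u\mapsto\Pi(pu)$. This rank is subadditive in $p$.

**Comparison with split forms.** For $T\subset\{1,\dots,d\}$, let $\rho_T$ be the largest value of $\rho$ on split forms with $\xi$ supported in $T$ and $\eta$ in its complement $T^c$. Let $s^{(l)}$ be $s$ with the entries in $T$ multiplied by $\mathrm i^l$. It has the same distribution as $s$, and
$$\sum_{l=0}^3\mathrm i^{-l}\big(q(s^{(l)})-q(s')\big)=4\Big(\sum_{i\in T}s_ig_i\Big)\Big(\sum_{j\notin T}\bar s_jh_j\Big).$$
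So the expected rank of the right side is at most $4E\rho(p)$.

Suppose that a matrix depends linearly on a vector and has maximal rank $r$. A nonzero $r\times r$ minor has degree $r$, and vanishes to order at least $j$ wherever the rank is $r-j$. By the multiplicity Schwartz–Zippel lemma [4], a nonzero polynomial of degree $r$ has average order of vanishing at most $r/2$ on a cube $\{\pm1\}^n$. So the expected rank is at least $r/2$ when the entries of the vector are independent, symmetric and nonzero.

Applying this once in each factor gives
$$E\rho(p)\ge\rho_T/16 .$$

**Averaging.** Let $\Pi_{\xi,\eta}$ project onto the multiples of a split form. Then $\rho_T\ge\operatorname{tr}(\Pi\,\Pi_{\xi,\eta})$. Average over uniformly distributed unit vectors $\xi$ on $T$ and $\eta$ on $T^c$.

Consider the forms of degree $u$ in $g_T$ and degree $u'$ in $h_{T^c}$. By Schur's lemma, the average of $\Pi_{\xi,\eta}$ acts on them as a scalar. The scalar is zero if $uu'=0$, and otherwise equals
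$$\frac u{|T|+u-1}\cdot\frac{u'}{|T^c|+u'-1}\ \ge\ \frac{uu'}{4d^2}.$$
For the monomial $g^\mu h^\nu$ and a uniformly random $T$, the mean of $uu'$ is $\omega/4$, where $\omega=k^2-\sum_i\mu_i\nu_i$. If $\Omega$ is the diagonal operator with entries $\omega$, we conclude that
$$E\rho(p)\ge\frac{\operatorname{tr}(\Pi\Omega)}{256\,d^2}. \tag{15}$$

**Counting samples.** Every non-pure monomial has $\omega\ge k$. For $1\le j\le k$, the inequality $\omega\le jk$ forces both $\mu$ and $\nu$ to have an entry of at least $k-j$. At most $d^{2j+2}\le d^{4j}$ monomials have this property.

By (15), while $\dim\mathcal L\ge2d^{4j}$, each pair multiplies the expected dimension by at most $1-jk/(512d^2)$. By Markov's inequality, $O(d^2\log d/k)$ pairs take the dimension from at most $2d^{8j}$ to below $2d^{4j}$, except with probability $d^{-2}$.

Initially $\dim\mathcal L\le d^{2k}$. Let $j$ decrease through the powers of two not exceeding $k$. A last stage of the same length, using $\omega\ge k$, takes the dimension from below $2d^4$ to zero. There are at most $2+\log_2k$ stages, which proves the theorem. ∎

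## 7. CONCLUSIONS

For noiseless generic sources, the $d^2$ samples of ACMA are the first point of a tradeoff that extends down to $2d$ samples. We have found the sharp threshold of every fixed order, and the least total degree up to a constant factor over the whole range.

Two statements about $n$ generic bilinear forms in $d+d$ variables were proved on the way. In each fixed degree $(a,b)$, as $n/d^2\to\alpha$, their Hilbert function agrees with Fröberg's series (14) to leading order if $\alpha<\alpha_{a,b}$, and is $o(d^{a+b})$ if $\alpha>\alpha_{a,b}$. For large $d$ and $n\ge d$, it agrees with (14) exactly in all degrees with $a+b\le cd^2/n$.

Our lower bounds show that the linearized system leaves a large null space. They do not exclude algorithms of a different kind. We have also not bounded the smallest nonzero singular value of the linearization, which would be needed for a quantitative analysis in noise. Whether the Laguerre thresholds hold for a fixed alphabet such as QPSK is left open.
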